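# Exact Distortion of the Misprinted Information-Theoretic Metric Learning Algorithm with Application to Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi, Min and Lee [2] reported a typo in the published algorithm for Information-Theoretic Metric Learning (ITML) [3] and showed by experiments that it harms classification. This article determines how much the typo can change the learned metric. We identify the limit of the misprinted algorithm and characterize all of its possible spectra relative to the correct metric. The worst distortion has a closed form, which is quadratic in the dimension and independent of the data. We also find its order for every number of constraints. The main tool is an interpolation theorem for the ITML loss. It further shows that changes of the same form as the typo are the only changes of slack parameter and prior with bounded distortion.

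## 1 Introduction

The prediction of a K-Nearest Neighbor (KNN) classifier depends on how distances are measured. Metric learning chooses a squared distance $(x-y)^TA(x-y)$ by fitting a positive definite $n\times n$ matrix $A$ to labeled data. Xing et al. [13] fitted $A$ to similar and dissimilar pairs, and Weinberger and Saul [12] fitted it to margins between neighbors.

Our subject is the ITML method of Davis et al. [3]. A *data set* is a finite list of constraints $(v_i,\delta_i)$, $i=1,\dots,m$, with repetitions allowed. Here $v_i\in\mathbb R^n\setminus\{0\}$ is the difference of two points, $\delta_i=1$ for a similar pair, and $\delta_i=-1$ for a dissimilar pair. Given a slack parameter $\gamma>0$ and a prior $A_0\succ0$, the problem $\mathrm{ITML}(\gamma,A_0)$ is

$$
\begin{aligned}
\min_{A\succ0,\ \xi>0}\quad & D_{ld}(A,A_0)+\gamma\sum_{i=1}^m\phi(\xi_i/\xi_{0,i})\\
\text{subject to}\quad & \delta_i\,(v_i^TAv_i-\xi_i)\le0,\qquad i=1,\dots,m,
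\end{aligned}\tag{1}
$$

where $D_{ld}(A,A_0)=\operatorname{tr}(AA_0^{-1})-\log|AA_0^{-1}|-n$ and $\phi(t)=t-1-\log t$. The threshold $\xi_{0,i}$ is $u$ for similar pairs and $l$ for dissimilar pairs. Throughout, $u,l>0$ are fixed and $n\ge2$.

Choi, Min and Lee [2] analyzed the Bregman iteration for (1) and found that the step size printed in [3] is wrong when $\gamma\neq1$. In one of their face identification experiments, the typo lowers the accuracy from 82.9% to 65.4%. This raises a question: *how far from the correct metric can the output of the misprinted algorithm be?*

KNN does not see the scale of a metric, so we compare two matrices by their *distortion*

$$
\operatorname{dist}(A,B)=\mu_1/\mu_n. \tag{2}
$$

Here $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $A^{-1}B$, which we call the *relative spectrum*. For $r>0$, put

$$
\eta=\sqrt\gamma+\frac1{\sqrt\gamma}-2,\qquad
\kappa_r=\left(\sqrt{1+\frac{r\eta}8}+\sqrt{\frac{r\eta}8}\right)^4. \tag{3}
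$$

Equivalently, $\kappa_r\ge1$ solves $\sqrt{\kappa_r}+1/\sqrt{\kappa_r}-2=r\eta/2$. In particular, $\kappa_2=\max(\gamma,1/\gamma)$, and $\kappa_n\sim n^2\eta^2/4$ as $n\to\infty$ when $\gamma\ne1$.

Our main result is that, for $\gamma\neq1$, the distortions between the corrected and misprinted outputs fill exactly the interval $[1,\kappa_n)$. It follows from a complete list of the possible relative spectra. With at most $m$ constraints and $\gamma m\ge1$, the worst distortion is of order $\kappa_{\min\{n,m,\gamma m\}}$. The existence of any bound is special to this typo: an arbitrarily small change of $\gamma$ in the *corrected* algorithm can cause unbounded distortion, already in the plane.

Stability of regularized metric learning has been studied with respect to the training sample [5], including in the presence of a prior metric [8]. Those bounds concern Frobenius regularization and depend on the size of the data vectors. Sensitivity of ITML-type methods to the thresholds was observed experimentally in [7]. We know of no earlier analysis of the misprinted iteration. Our trace inequality comes from the familiar monotonicity argument for two points of a central path [6, 11]. The main work lies in the converse, where prescribed matrices must be realized by actual pairs of points. The idea of proving sharpness by interpolating gradients is borrowed from Taylor, Hendrickx and Glineur [10], who treat smooth strongly convex functions.

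Section 2 recalls the two iterations. Section 3 contains the analysis of the typo. Section 4 applies it to the example of [2], to KNN classification, and to random constraints. Section 5 concludes.

## 2 Bregman iteration for ITML

Both algorithms are based on Bregman's method [1]. They start from $A=A_0$, $\xi=\xi_0$, $\lambda=0$ and visit the constraints cyclically. At constraint $i$, with $p=v_i^TAv_i$, the corrected algorithm takes

$$
\alpha=\min\left(\lambda_i,\ \frac{\delta_i\gamma}{1+\gamma}\Big(\frac1p-\frac1{\xi_i}\Big)\right), \tag{4}
$$

while the misprinted algorithm takes

$$
\alpha=\min\left(\lambda_i,\ \frac{\delta_i}{2}\Big(\frac1p-\frac\gamma{\xi_i}\Big)\right). \tag{5}
$$

Both then set $\beta=\delta_i\alpha/(1-\delta_i\alpha p)$ and update

$$
A\leftarrow A+\beta Av_iv_i^TA,\qquad
\xi_i\leftarrow\frac{\gamma\xi_i}{\gamma+\delta_i\alpha\xi_i},\qquad
\lambda_i\leftarrow\lambda_i-\alpha .
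$$

The corrected algorithm also appears, in kernel form, as Algorithm 1 of [4]. We take the formula for $\beta$ from there and read line 3.5 of Figure 1 in [2] accordingly. Section 4.1 confirms that this reproduces the misprinted outputs reported in [2].

It is convenient to eliminate the slack variables. Define

$$
\ell_{+1}(p)=\phi(\max(p/u,1)),\qquad \ell_{-1}(p)=\phi(\min(p/l,1)),\qquad
L(A)=\sum_i\ell_{\delta_i}(v_i^TAv_i).
$$

The loss $L$ is convex and continuously differentiable on positive definite matrices. For the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$,

$$
\nabla L(A)=\sum_i\psi_{\delta_i}(v_i^TAv_i)\,v_iv_i^T,\qquad
\psi_{+1}(p)=\Big(\frac1u-\frac1p\Big)_+,\quad
\psi_{-1}(p)=-\Big(\frac1p-\frac1l\Big)_+ . \tag{6}
$$

**Lemma 1.** *A matrix $A\succ0$ solves $\mathrm{ITML}(\gamma,A_0)$ if and only if $\gamma\nabla L(A)=A^{-1}-A_0^{-1}$.*

*Proof.* For fixed $A$, the best $\xi_i$ is $\max(v_i^TAv_i,u)$ for a similar pair and $\min(v_i^TAv_i,l)$ for a dissimilar pair. It remains to minimize the convex function $D_{ld}(A,A_0)+\gamma L(A)$, whose gradient is $A_0^{-1}-A^{-1}+\gamma\nabla L(A)$. □

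We use the following known convergence result.

**Theorem 1** ([2, Theorem 4]). *The iterates $(A,\xi)$ of the corrected algorithm converge to the unique solution of (1).*

## 3 Mathematical analysis of the typo

The analysis has five parts. We first identify the misprinted limit and then prove the interpolation theorem. The third part gives the exact distortion, the fourth treats the number of constraints, and the fifth compares the typo with other changes of the parameters. In Sections 3.1–3.4 and Section 4 we assume $\gamma\ne1$.

### 3.1 Limit of the misprinted algorithm

**Theorem 2.** *The misprinted algorithm converges to a matrix $\tilde A\succ0$, and $B=\gamma\tilde A$ solves $\mathrm{ITML}(1,\gamma A_0)$.*

*Proof.* Along the misprinted iteration put $\hat A=\gamma A$, $\hat p=\gamma p$, $\hat\lambda=\lambda/\gamma$ and $\hat\alpha=\alpha/\gamma$. Then

$$
\hat\alpha=\min\left(\hat\lambda_i,\frac{\delta_i}2\Big(\frac1{\hat p}-\frac1{\xi_i}\Big)\right),
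$$

and the updates become

$$
\hat A\leftarrow\hat A+\frac{\delta_i\hat\alpha}{1-\delta_i\hat\alpha\hat p}\hat Av_iv_i^T\hat A,\qquad
\xi_i\leftarrow\frac{\xi_i}{1+\delta_i\hat\alpha\xi_i},\qquad
\hat\lambda_i\leftarrow\hat\lambda_i-\hat\alpha .
$$

This is the corrected algorithm with slack parameter $1$, started from $\gamma A_0$. Theorem 1 applies. □

Thus tuning $\gamma$ in the misprinted algorithm only tunes the scale of the prior. The weight of the constraints stays equal to $1$.

We call $(A,B)$ the *output pair* of a data set when $A$ is the corrected output and $B=\gamma\tilde A$. Note that $\operatorname{dist}(A,\tilde A)=\operatorname{dist}(A,B)$. By Lemma 1, the output pair is characterized by

$$
\nabla L(A)=\gamma^{-1}(A^{-1}-A_0^{-1}),\qquad \nabla L(B)=B^{-1}-\gamma^{-1}A_0^{-1}. \tag{7}
$$

The prior cancels in the difference of the right sides. We denote this difference by $E$ and record the identity

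$$
E=B^{-1}-\gamma^{-1}A^{-1},\qquad
\gamma\langle E,B-A\rangle=\sum_{j=1}^n\Big(1+\gamma-\mu_j-\frac\gamma{\mu_j}\Big). \tag{8}
$$

### 3.2 Interpolation by ITML losses

In this subsection $A,B\succ0$ are arbitrary, and $W=B-A$. For $v\ne0$, write $p=v^TAv$ and $q=v^TBv$. The number $1/p-1/q$ has the sign of $v^TWv$.

Let $c>0$. By (6), the constraints $(\sqrt{cu}\,v,+1)$ and $(\sqrt{cl}\,v,-1)$ contribute to $(\nabla L(A),\nabla L(B))$ the respective pairs

$$
\Big(\big(c-\tfrac1p\big)_+vv^T,\ \big(c-\tfrac1q\big)_+vv^T\Big),\qquad
-\Big(\big(\tfrac1p-c\big)_+vv^T,\ \big(\tfrac1q-c\big)_+vv^T\Big). \tag{9}
$$

**Lemma 2.** *For every data set with $m$ constraints,*

$$
\nabla L(B)-\nabla L(A)=\sum_{i=1}^m\tau_i\Big(\frac1{p_i}-\frac1{q_i}\Big)v_iv_i^T,\qquad \tau_i\in[0,1]. \tag{10}
$$

*Conversely, every sum of this form equals $\nabla L(B)-\nabla L(A)$ for some list of $m$ dissimilar constraints.*

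*Proof.* Each $\psi_{\pm1}(p)$ is a nonincreasing, 1-Lipschitz function of $1/p$, which gives (10). For the converse, use the second pair in (9). As $c$ moves from $\min(1/p,1/q)$ to $\max(1/p,1/q)$, the difference $(1/p-c)_+-(1/q-c)_+$ moves continuously from $1/p-1/q$ to $0$. □

Call $v$ *null* if $v^TWv=0$. The next lemma belongs to the circle of Finsler's lemma and the S-lemma [9].

**Lemma 3.** *Suppose that $W$ is indefinite, that is, it has eigenvalues of both signs.*

1. *Every neighborhood of a null vector contains vectors with either sign of $v^TWv$.*
2. *The matrices $vv^T$ with $v$ null span the symmetric matrices orthogonal to $W$.*
3. *Every symmetric $Z$ with $\langle Z,W\rangle>0$ is a finite positive combination of matrices $(v^TWv)\,vv^T$.*

*Proof.* Choose coordinates $v=(a,b,c)$ in which $v^TWv=|a|^2-|b|^2$. The blocks $a$ and $b$ are both nonempty. A small increase of $|a|$ or $|b|$ proves (1).

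Let $Y$ be a quadratic form vanishing on all null vectors. It vanishes at $(0,0,c)$ and at the four vectors $(\pm a,\pm b,c)$ whenever $|a|=|b|=1$. Taking signed sums of these four values shows that all mixed terms between the blocks vanish and that $Y(a,0,0)=-Y(0,b,0)$. Since the unit vectors $a,b$ are arbitrary, $Y$ is a multiple of $W$. Taking orthogonal complements gives (2).

Let $\mathcal C$ be the convex cone generated by the matrices in (3). If $Y$ lies in its dual cone, then $(v^TWv)(v^TYv)\ge0$ for all $v$. By (1), $Y$ vanishes on null vectors, so it is a nonnegative multiple of $W$. By the bipolar theorem, the closure of $\mathcal C$ is the half-space $\langle Z,W\rangle\ge0$. A convex set in finite dimensions contains the interior of its closure, and (3) follows. □

**Theorem 3.** *Let $A,B\succ0$ with $W=B-A$ indefinite, and let $G,H$ be symmetric. There is a data set with $\nabla L(A)=G$ and $\nabla L(B)=H$ if and only if either*

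$$
\langle H-G,W\rangle>0,\qquad\text{or}\qquad G=H\ \text{ and }\ \langle G,W\rangle=0 .
$$

*Proof.* For any data set,

$$
\langle H-G,W\rangle=\sum_i\big(\psi_{\delta_i}(q_i)-\psi_{\delta_i}(p_i)\big)(q_i-p_i),
$$

and each term is nonnegative. If the sum vanishes, then $\psi_{\delta_i}(q_i)=\psi_{\delta_i}(p_i)$ for all $i$, so $G=H$. Moreover, $\psi_{\pm1}$ is strictly increasing where it is nonzero. Hence for each $i$ either $p_i=q_i$ or $\psi_{\delta_i}(p_i)=0$, and so $\langle G,W\rangle=0$.

For the converse, let $\mathcal R$ be the set of attainable pairs $(G,H)$. It is closed under addition, since data sets can be concatenated.

*Step I.* If $v^TWv>0$, a similar constraint in (9) with $1/q\le c\le1/p$ gives $(0,a\,vv^T)$ for every small $a\ge0$. If $v^TWv<0$, a dissimilar constraint with $1/p\le c\le1/q$ gives $(0,-a\,vv^T)$ for every small $a\ge0$. Repetition removes the restriction that $a$ be small. By Lemma 3(3), $(0,Z)\in\mathcal R$ whenever $\langle Z,W\rangle>0$.

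*Step II.* If $v\neq0$ is null, then $p=q$. Now (9) and repetition give $(a\,vv^T,a\,vv^T)$ for every real $a$. By Lemma 3(2), $(G,G)\in\mathcal R$ whenever $\langle G,W\rangle=0$. Together with Step I, this settles all cases with $\langle G,W\rangle=0$.

*Step III.* Suppose $\langle G,W\rangle\ne0$ and $\langle H-G,W\rangle>0$. By Lemma 3(1), we may let $v$ approach a nonzero null vector while $v^TWv$ has the sign of $\langle G,W\rangle$. Then

$$
a=\frac{\langle G,W\rangle}{v^TWv}\to+\infty,\qquad d=\frac1p-\frac1q\to0 .
$$

Fix such a $v$ with $a+d>0$ and $\langle H-G-d\,vv^T,W\rangle>0$. The similar constraint with $c=a+1/p$ gives $(a\,vv^T,(a+d)vv^T)$. The remainder

$$
G'=G-a\,vv^T,\qquad H'=H-(a+d)vv^T
$$

satisfies $\langle G',W\rangle=0$ and $\langle H'-G',W\rangle>0$. It lies in $\mathcal R$ by Step II. □

### 3.3 Exact range of the distortion

**Lemma 4.** *The output pair of a data set with $m$ constraints satisfies*

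$$
E=\sum_{i=1}^m\tau_i\Big(\frac1{p_i}-\frac1{q_i}\Big)v_iv_i^T,\qquad\tau_i\in[0,1], \tag{11}
$$

*and*

$$
\sum_{j=1}^n\Big(\mu_j+\frac\gamma{\mu_j}\Big)\le n(1+\gamma), \tag{12}
$$

*with equality only when $B=\gamma A$. Conversely, suppose $A,B\succ0$ admit a representation (11). Then, for every prior, some data set with $m$ constraints has the same relative spectrum as $(A,B)$.*

*Proof.* Equation (11) follows from (7) and (10). It gives

$$
\langle E,B-A\rangle=\sum_i\tau_i\frac{(q_i-p_i)^2}{p_iq_i}\ge0,
$$

which is (12) by (8). In the case of equality, every term of (11) vanishes, so $E=0$.

Conversely, Lemma 2 gives $m$ dissimilar constraints with $\nabla L(B)-\nabla L(A)=E$. For dissimilar constraints $\nabla L(A)\preceq0$, so

$$
A_1^{-1}=A^{-1}-\gamma\nabla L(A)
$$

is positive definite. Then (7) holds with the prior $A_1$. Choose an invertible $T$ with $T^TA_1T=A_0$, and replace every constraint vector $v$ by $T^{-1}v$. The pair $(T^TAT,T^TBT)$ satisfies (7) with the prior $A_0$ and has the same relative spectrum. □

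**Lemma 5.** *Let $N\ge2$. If $\mu_1\ge\dots\ge\mu_N>0$ and $\sum_j(\mu_j+\gamma/\mu_j)\le N(1+\gamma)$, then $\mu_1/\mu_N\le\kappa_N$. A strict hypothesis gives a strict conclusion.*

*Proof.* Write $\mu_j=\sqrt\gamma\,e^{w_j}$. The hypothesis becomes $\sum_j(2\cosh w_j-2)\le N\eta$, and every term is nonnegative. Keep the first and last terms. Since

$$
\cosh w_1+\cosh w_N\ge2\cosh\frac{w_1-w_N}2,
$$

the ratio $\kappa=\mu_1/\mu_N$ satisfies $2(\sqrt\kappa+1/\sqrt\kappa-2)\le N\eta$. □

**Theorem 4.** *Fix any prior $A_0$. Positive numbers $\mu_1\ge\dots\ge\mu_n$ form the relative spectrum of an output pair if and only if they all equal $\gamma$, or (12) holds strictly together with one of the following conditions:*

*(a) $\mu_n<1<\mu_1$;*

*(b) all $\mu_j$ lie in the closed interval with endpoints $1$ and $\gamma$.*

*In case (a), every pair of positive definite matrices with this relative spectrum is an output pair. The values of $\operatorname{dist}(A,\tilde A)$ over all data sets form exactly the interval $[1,\kappa_n)$.*

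*Proof.* *Necessity.* By Lemma 4, (12) is strict unless all $\mu_j=\gamma$. If (a) fails, then $B-A$ is semidefinite. If $B\succeq A$, then (11) gives $E\succeq0$, so $1\le\mu_j\le\gamma$ for all $j$. If $B\preceq A$, then $E\preceq0$, so $\gamma\le\mu_j\le1$ for all $j$.

*Sufficiency.* When $B=\gamma A$, (11) holds with $\tau_i=0$. In case (a), $B-A$ is indefinite and $\langle E,B-A\rangle>0$ by (8). Theorem 3 then supplies a data set satisfying (7).

In case (b), take $A=I$ and $B=\operatorname{diag}(\mu)$, and let $\sigma$ be the sign of $\gamma-1$. The matrix $\sigma E$ is diagonal and nonnegative. Therefore $E$ is the average of $\sigma vv^T$ over all choices of signs in

$$
v=\big(\pm\sqrt{\sigma E_{11}},\dots,\pm\sqrt{\sigma E_{nn}}\big).
$$

For each such vector, $q-p=\sigma\langle E,B-A\rangle$ is nonzero with sign $\sigma$. So $E$ is a positive combination of matrices $(1/p-1/q)vv^T$. Splitting the coefficients into pieces of size at most $1$ gives (11).

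*Distortion.* If all $\mu_j=\gamma$, the distortion is $1$. Otherwise it is less than $\kappa_n$ by Lemma 5. Conversely, for $1\le t<\sqrt{\kappa_n}$, the spectrum

$$
\sqrt\gamma\,(t,1,\dots,1,1/t)
$$

satisfies (12) strictly. It satisfies (b) if $t^2\le\max(\gamma,1/\gamma)$ and (a) otherwise. Its distortion is $t^2$. □

### 3.4 Dependence on the number of constraints

Let $K(n,m,\gamma)$ be the supremum of $\operatorname{dist}(A,\tilde A)$ over data sets in $\mathbb R^n$ with at most $m$ constraints. By Lemma 4, it does not depend on the prior or the thresholds.

**Lemma 6.** $K(n,m,\gamma)\le\min\{\kappa_{\min(n,m+1)},\ (1+m)(1+\gamma m)\}$ *for $m\ge1$.*

*Proof.* If $n\le m+1$, the first bound is in Theorem 4. Otherwise, (11) gives $\operatorname{rank}E\le m$, so at least $n-m$ of the $\mu_j$ equal $\gamma$. Deleting $n-m-1$ of these changes neither the extreme eigenvalues nor the sum in (8). Lemma 5 now applies with $N=m+1$.

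By the Cauchy–Schwarz inequality, $vv^T/p\preceq A^{-1}$ and $vv^T/q\preceq B^{-1}$. Hence (11) gives $-mB^{-1}\preceq E\preceq mA^{-1}$. This says that $\gamma/(1+\gamma m)\le\mu_j\le\gamma(1+m)$ for all $j$. □

The next construction reaches quadratic distortion with a linear number of constraints.

**Lemma 7.** *If $k\ge6$ is an integer, $n\ge k+2$ and $m\ge42k\lceil1/\gamma\rceil$, then $K(n,m,\gamma)\ge\kappa_{2+k/3}$.*

*Proof.* We construct a representation (11) in dimension $k+2$. Further coordinates can be added with $A_{jj}=1$ and $B_{jj}=\gamma$. They contribute nothing to $E$ and do not lower the distortion.

*(a) Case $\gamma>1$.* Put $s=\sqrt\gamma$ and $t=\sqrt{\kappa_{2+k/3}}>s$. Take

$$
A=I,\qquad B=\operatorname{diag}(st,\,s/t,\,s,\dots,s),\qquad P=st-1,\qquad Q=1-s/t .
$$

The distortion is $t^2$, and

$$
B-A=\operatorname{diag}(P,-Q,s-1,\dots,s-1),\qquad
\gamma E=\operatorname{diag}(-Q,P,s-1,\dots,s-1).
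$$

By (3), $t+1/t-2=(1+k/6)(s-1)^2/s$. Consequently

$$
PQ=\frac k6(s-1)^2,\qquad P=\frac{s^2-1+Q}{1-Q}>Q>0 .
$$

We also have

$$
Q\ge\frac{s-1}{4s}. \tag{13}
$$

Indeed, if (13) failed, the formula for $P$ would give $P<3s(s-1)$. Then $PQ<\frac34(s-1)^2$, contrary to $k\ge6$.

First consider the two vectors $ae_1\pm e_2$ with $a^2=Q/(2P)$. They have $q-p=-Q/2$ and $q<p\le3/2$, so

$$
\gamma\Big(\frac1p-\frac1q\Big)\le-\frac{2s^2Q}9 .
$$

By (13), $12k\cdot2s^2Q/9\ge P$. Thus $12k$ copies of each vector, with suitable $\tau_i$, give its matrix $vv^T$ the total coefficient $-P$ in $\gamma E$. Together the two vectors contribute $\operatorname{diag}(-Q,-2P,0,\dots,0)$.

Next consider the $2k$ vectors $be_2\pm e_j$, $3\le j\le k+2$, with $b^2=(s-1)/(2Q)\le2s$. They have $q-p=(s-1)/2$ and $p<q\le3s$, so

$$
\gamma\Big(\frac1p-\frac1q\Big)\ge\frac{s-1}{18}.
$$

Nine copies of each give the total coefficient $(s-1)/2$. Since $k(s-1)b^2=3P$, these vectors contribute $\operatorname{diag}(0,3P,s-1,\dots,s-1)$.

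The two contributions add up to $\gamma E$ and use $24k+18k=42k$ terms.

*(b) Case $\gamma<1$.* Apply (a) with the parameter $1/\gamma$ and exchange the two matrices. The resulting pair has the same distortion and satisfies

$$
A^{-1}-\gamma B^{-1}=\sum_{i=1}^{42k}\tau_i\Big(\frac1{q_i}-\frac1{p_i}\Big)v_iv_i^T .
$$

Divide by $-\gamma$ and split each term into $\lceil1/\gamma\rceil$ equal parts to obtain (11). The numbers $\kappa_r$ are the same for $\gamma$ and $1/\gamma$. □

Below, $\asymp$ means equality up to absolute constant factors.

**Theorem 5.** *Let $n,m\ge2$ and $r=\min\{n,m,\gamma m\}$. Then*

$$
K(n,m,\gamma)-1\asymp
\begin{cases}
\sqrt{r\eta}+(r\eta)^2,&\gamma m\ge1,\\
m,&\gamma m<1.
\end{cases}
$$

*Proof.* Put $h=r\eta/2$ and $t=\sqrt{\kappa_r}$. Then $t^2-1=t\sqrt{h(h+4)}$ and $1+h\le t\le2+h$. Hence, for every $r>0$,

$$
\kappa_r-1\asymp\sqrt{r\eta}+(r\eta)^2 .
$$

In particular, changing $r$ by a bounded factor changes $\kappa_r-1$ by a bounded factor.

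We need one more example. Take $A=I$ and $B=\gamma\operatorname{diag}\big(\frac{1+m}{1+\gamma m},1,\dots,1\big)$. Then (11) holds with all $v_i=e_1$ and $\tau_i=1$. Therefore

$$
K-1\ge\frac{m|\gamma-1|}{1+m\min(1,\gamma)}. \tag{14}
$$

If $\gamma m<1$, then $\gamma<1/2$. In this case (14) and Lemma 6 give $m/4\le K-1\le3m$.

Now let $\gamma m\ge1$, so that $r\ge1$. If $r=n$ or $\gamma\ge1/4$, then $\min(n,m+1)\le6r$, and Lemma 6 gives $K\le\kappa_{6r}$. Otherwise $r=\gamma m$ and $\eta\ge1/(4\sqrt\gamma)$, and Lemma 6 gives $K\le4r^2/\gamma\le64(r\eta)^2$. This proves the upper bound.

For the lower bound, suppose first that $r<504$. Then (14) gives $K-1\ge(\kappa_2-1)/2$, which suffices. If $r\ge504$, put $k=\lfloor r/84\rfloor\ge6$. We have $k+2\le n$ and

$$
42k\lceil1/\gamma\rceil\le\frac{r}{\min(1,\gamma)}\le m .
$$

Lemma 7 gives $K\ge\kappa_{2+k/3}\ge\kappa_{r/252}$. □

### 3.5 Comparison with other changes of parameters

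By Theorem 2, the typo replaces $(\gamma,A_0)$ by $(1,\gamma A_0)$. It preserves the product of the slack parameter and the prior. This property exactly characterizes bounded distortion.

**Theorem 6.** *Let $\gamma_1,\gamma_2>0$ and $P_1,P_2\succ0$. The distortion between the solutions of $\mathrm{ITML}(\gamma_1,P_1)$ and $\mathrm{ITML}(\gamma_2,P_2)$ is bounded over all data sets if and only if*

$$
\gamma_1P_1=\gamma_2P_2 .
$$

*If $P_1=P_2$ and $\gamma_1\ne\gamma_2$, then any two non-proportional positive definite matrices are, up to positive scalar factors, the two solutions for some data set.*

*Proof.* By Lemma 1, $A$ and $B$ are the two solutions exactly when the gradients of $L$ at them are

$$
G=\gamma_1^{-1}(A^{-1}-P_1^{-1}),\qquad H=\gamma_2^{-1}(B^{-1}-P_2^{-1}).
$$

With $W=B-A$ and $C=(\gamma_1P_1)^{-1}-(\gamma_2P_2)^{-1}$, we have

$$
\langle H-G,W\rangle=\langle\gamma_2^{-1}B^{-1}-\gamma_1^{-1}A^{-1},W\rangle+\langle C,W\rangle. \tag{15}
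$$

If $C=0$, the nonnegativity of (15) is (12) with $\gamma=\gamma_1/\gamma_2$. Lemma 5 bounds the distortion.

Suppose $C\ne0$. The first term on the right of (15) is unchanged when $(A,B)$ is replaced by $(tA,tB)$, while the second is multiplied by $t$. So if $W$ is indefinite and $\langle C,W\rangle>0$, Theorem 3 shows that $(tA,tB)$ is the pair of solutions for some data set once $t$ is large.

Such a $W$ exists, because the indefinite matrices form a nonempty open set closed under negation. Write $W=W_+-W_-$ for its positive and negative parts. The matrices $A=W_-+\epsilon I$ and $B=W_++\epsilon I$ have difference $W$, and their distortion tends to infinity as $\epsilon\to0$.

In the last assertion $C$ is definite. For non-proportional $A$ and $B$, the matrix $cB-A$ is indefinite when $1/\mu_1<c<1/\mu_n$. At the two endpoints it is nonzero and semidefinite, with opposite signs. Hence $\langle C,cB-A\rangle>0$ near one endpoint, and the preceding argument applies to $(A,cB)$. □

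## 4 Application to supervised learning

We first check the theory against the computations in [2]. We then turn to nearest neighbors and to large random samples.

### 4.1 The two-dimensional example

The first experiment of [2] has two similar pairs, with $v_1=(-1,1)$, $v_2=(2,-1)$ and $u=0.1$. Take $A_0=I$ and $\gamma=0.1$. The matrix

$$
B=\frac1{150}\begin{pmatrix}7&4\\4&13\end{pmatrix}
$$

has $q_1=0.08$ and $q_2=1/6$. Thus $\nabla L(B)=4v_2v_2^T=B^{-1}-10I$, as (7) requires. Theorem 2 gives

$$
\tilde A=10B\approx\begin{pmatrix}0.4667&0.2667\\0.2667&0.8667\end{pmatrix},\qquad \xi=(0.1,\,1/6).
$$

For $\gamma=0.01$, the matrix $B=0.01I$ satisfies both constraints, so $\tilde A=I$. These are the misprinted outputs in Table 1 of [2]. The constraint violations listed there disappear when $\tilde A$ is multiplied by $\gamma$.

A distortion remains after this rescaling. Using the corrected matrix printed in that table, the relative spectrum for $\gamma=0.1$ is approximately $(0.228,0.109)$. This is case (b) of Theorem 4, with distortion about $2.1$.

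### 4.2 KNN classification

Define the *margin* of a query as the ratio of its squared $A$-distances to the $(k+1)$-st and the $k$-th nearest training points. We assume that the query is not a training point.

**Theorem 7.** *If a query has margin at least $\kappa_n$, the two algorithms select the same $k$ nearest neighbors. Conversely, let $k=1$ and $1<\kappa<\kappa_n$. There are a labeled training set, with all pairs used as constraints, and an arbitrarily large test set with the following properties. Every test point has margin $\kappa$, the corrected metric classifies every test point correctly, and the misprinted metric classifies every test point wrongly.*

*Proof.* The first assertion follows from $\mu_nA\preceq B\preceq\mu_1A$ and $\mu_1/\mu_n<\kappa_n$.

For the converse, Theorem 4 gives a data set with $\mu_1/\mu_n>\kappa$. Realize each constraint by a group of two training points, with one common label if it is similar and two different labels otherwise. Let $f_1,f_n$ be eigenvectors of $A^{-1}B$ for $\mu_1,\mu_n$, of unit $A$-length. For each test point $z$, add a group consisting of $z+Rf_1$, with the label of $z$, and $z+R\sqrt\kappa f_n$, with another label. Use new labels in every group.

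Choose $R$ large, and then translate the groups, together with their test points, far apart. Every additional pair of training points is dissimilar and has $p,q\ge l$. These pairs contribute nothing to (7), so the output pair is unchanged. The squared distances from $z$ to the two points of its group are $R^2<\kappa R^2$ under $A$, and $\mu_1R^2>\kappa\mu_nR^2$ under $B$. □

### 4.3 Random constraints

The data sets above were designed to be unfavorable. For a fixed nondegenerate distribution, the distortion has a much smaller limit.

Let $(v_i,\delta_i)$ be independent copies of $(v,\delta)$, with $v$ bounded and nonzero. Put $\bar L(X)=\mathbb E\,\ell_\delta(v^TXv)$, where $\ell_{-1}(0)=+\infty$. We assume the following.

I. $\bar L$ has a unique minimizer $A_\infty$ on the positive semidefinite cone. Its rank is denoted by $\rho$.

II. On the event $\delta=-1$, the number $v^TA_\infty v$ is almost surely bounded below by a positive constant.

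III. The quadratic form $\nabla\bar L(A_\infty)$ is positive definite on $\ker A_\infty$.

Condition III is the usual strict complementarity condition.

**Theorem 8.** *Let $(A_m,B_m)$ be the output pair for the first $m$ constraints. Under I–III, almost surely $A_m\to A_\infty$ and $B_m\to A_\infty$. The relative spectrum converges to $\rho$ copies of $1$ and $n-\rho$ copies of $\gamma$. Hence the distortion tends to $\max(\gamma,1/\gamma)$ if $0<\rho<n$, and to $1$ otherwise.*

*Proof.* *Step I: convergence of the matrices.* Let $L_m$ be the loss of the first $m$ constraints. On a small closed ball around $A_\infty$, the individual losses and their gradients are uniformly bounded and uniformly Lipschitz, by II. The strong law on a countable dense subset therefore gives, almost surely, $L_m/m\to\bar L$ and $\nabla L_m/m\to\nabla\bar L$ uniformly on the ball.

The matrices $A_m$ and $B_m$ minimize, respectively,

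$$
\frac{L_m}m+\frac{D_{ld}(\cdot,A_0)}{\gamma m}\qquad\text{and}\qquad\frac{L_m}m+\frac{D_{ld}(\cdot,\gamma A_0)}m .
$$

Fix a small $\epsilon>0$. By I, the minimum of $\bar L$ over positive semidefinite matrices at distance $\epsilon$ from $A_\infty$ exceeds $\bar L(A_\infty+\theta I)$ for some $\theta>0$ with $\|\theta I\|<\epsilon$. Since $D_{ld}\ge0$, the same holds for both objectives when $m$ is large. By convexity, their minimizers lie within $\epsilon$ of $A_\infty$. Thus $A_m,B_m\to A_\infty$, and (7) yields

$$
\frac{A_m^{-1}}{\gamma m}\to\nabla\bar L(A_\infty),\qquad \frac{B_m^{-1}}m\to\nabla\bar L(A_\infty). \tag{16}
$$

*Step II: diagonal entries of the Cholesky factors.* Choose orthonormal coordinates whose last $n-\rho$ vectors span $\ker A_\infty$. Write $A_m=UU^T$ and $B_m=VV^T$ with lower triangular Cholesky factors, and put $T=U^{-1}V$. The relative spectrum is the spectrum of $TT^T$, and $T_{jj}=V_{jj}/U_{jj}$.

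The number $U_{jj}^2$ is the ratio of the leading principal minors of $A_m$ of orders $j$ and $j-1$, and likewise for $V_{jj}^2$. So $T_{jj}^2\to1$ for $j\le\rho$. By Jacobi's identity for complementary minors,

$$
U_{jj}^2=\frac{\det\,(A_m^{-1})_{>j}}{\det\,(A_m^{-1})_{\ge j}},
$$

where the subscripts denote trailing principal blocks. For $j>\rho$, (16) and III show that $\gamma mU_{jj}^2$ and $mV_{jj}^2$ have the same positive limit. So $T_{jj}^2\to\gamma$ for $j>\rho$.

*Step III: off-diagonal entries.* Inequality (12) reads

$$
\|T\|_F^2+\gamma\|T^{-1}\|_F^2\le n(1+\gamma).
$$

Since $T$ is triangular, the diagonal entries alone contribute $\sum_j(T_{jj}^2+\gamma/T_{jj}^2)$, which tends to $n(1+\gamma)$. All off-diagonal entries of $T$ must therefore tend to zero. Hence $TT^T\to\operatorname{diag}(I_\rho,\gamma I_{n-\rho})$. □

## 5 Conclusion

Up to scale, the misprinted algorithm solves the ITML problem with slack parameter $1$ and prior $\gamma A_0$. Its distortion from the correct metric can be any number in $[1,\kappa_n)$ and no other. For fixed $\gamma$, a linear number of constraints already produces distortion of order $n^2$. The constant $\kappa_n$ is also the exact margin that protects a nearest neighbor prediction from the typo. For a prescribed number of constraints we determined the worst distortion up to absolute constants, and its exact value remains open.
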